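\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\Sy}{\mathrm{S}^+(p,n)}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\KK}{\mathbb K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\Gl}{\mathrm{Gl}}
\newcommand{\PGl}{\mathrm{PGl}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\SN}{\mathfrak S_N}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\pdet}{pdet}

\begin{document}

\title{Congruence-invariant geometric means of positive semi-definite
matrices of fixed rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rank-preserving geometric mean of Bonnabel, Collard and Sepulchre gives up
congruence invariance. This paper determines when that loss can be avoided. For
$N$ positive semi-definite matrices of size $n$ and rank $p<n$, we ask for a mean
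of rank $p$, defined almost everywhere, that is jointly homogeneous, symmetric,
monotone and congruence invariant, and that satisfies the determinant identity.
Such a mean is shown to exist if and only if $Np(n-p)>n^2$, or $(p,n)$ is a
multiple of a large enough solution of the Pell equation $n^2-Np(n-p)=1$. The
exact meaning of ``large enough'' is found for every $N$. No such mean is
self-dual, and none is bounded near coinciding data.
\end{abstract}

\section{Introduction}

Geometric means serve to average covariance matrices, kernels and diffusion
tensors, and one reason for their success is that they do not depend on a choice
of coordinates. In large dimension the data often have low rank, and one would
like the mean to have the same rank. These two wishes seem to conflict. The mean
of Ando, Li and Mathias \cite{ALM}, extended to the boundary of the cone, is
supported by the intersection of the ranges of the data, which is usually zero.
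A mean that preserves the rank was constructed by Bonnabel and Sepulchre
\cite{BS} for two matrices, and by Bonnabel, Collard and Sepulchre \cite{BCS} for
any number of them, but it is invariant only under rotations and scalings. The
restriction is justified in \cite[Proposition 1]{BCS} by an argument about two
matrices of rank $p<n/2$, in which a congruence is allowed to degenerate.

We ask whether the restriction remains necessary when more matrices are averaged.
Fix $N\ge2$ and $1\le p<n$, and let $\Sy$ be the set of real positive
semi-definite $n\times n$ matrices of rank $p$. Let $\Omega$ be a set of
$N$-tuples of $p$-dimensional subspaces of $\RR^n$, stable under $\Gl(n)$ and under
permutations. Consider a map $M$ with values in $\Sy$, defined on the tuples
$A=(A_1,\dots,A_N)\in\Sy^N$ whose tuple of ranges lies in $\Omega$. We call it an
\emph{invariant mean} on $\Omega$ if it has the following properties, the first
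five of which are numbered as in \cite{BCS}.
\begin{itemize}
\item[(P2)] Joint homogeneity.
$M(t_1A_1,\dots,t_NA_N)=(t_1\cdots t_N)^{1/N}M(A)$ for $t_i>0$.
\item[(P3)] Permutation invariance. $M(A)$ does not depend on the order of the
$A_i$.
\item[(P4)] Monotonicity. If $A_i\le B_i$ for all $i$, then $M(A)\le M(B)$.
\item[(P5)] Continuity from above. If $A^{(k)}$ decreases to $A$ within the domain
of $M$, then $M(A^{(k)})\to M(A)$.
\item[(P6)] Congruence invariance. $M(gA_1g^T,\dots,gA_Ng^T)=gM(A)g^T$ for all
$g\in\Gl(n)$.
\item[(P8)] Determinant identity. The ratio $\pdet M(A)/\prod_i(\pdet A_i)^{1/N}$
depends only on the ranges of the $A_i$. Here $\pdet$ is the product of the
non-zero eigenvalues.
\end{itemize}
Property (P8) is the determinant identity of \cite{ALM}, stated so that volumes
are compared only within one subspace. The mean of \cite{BCS} has all these
properties except (P6). Two further properties are required in \cite{BCS}.
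Consistency with scalars (P1') concerns only matrices with a common range, and can
always be arranged by using a classical mean on such tuples. Self-duality (P7') is
treated in Section \ref{sec:filter}.

An invariant mean is never defined on all tuples, so the question is whether it
can be defined almost everywhere. Let $d=\gcd(p,n)$. Our main result, Proposition
\ref{prop:main}, is that this is possible exactly in the following two cases:
\begin{itemize}
\item[(a)] $Np(n-p)>n^2$;
\item[(b)] $N\ge4$, $\;Np(n-p)=n^2-d^2$, and $n/d\ge m_N$, where
\[
\begin{array}{c|cccccc}
N&4&5&6&8&9&N=7\text{ or }N\ge10\\ \hline
m_N&5&29&71&239&377&N^4-7N^3+15N^2-10N+1.
\end{array}
\]
\end{itemize}
Thus two or three matrices never have such a mean, four matrices of
$\mathrm S^+(2,5)$ have one, and $n+3$ matrices always do. The determinant identity
is needed for the exact list (b), but not for the location of the threshold
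(Proposition \ref{prop:without}). We also show that, for every $N$, an invariant
mean is neither self-dual nor bounded near coinciding data. This is why our means
escape the degeneration argument of \cite{BCS}.

The closest earlier result that we know is due to Auderset, Mazza and Ruh
\cite{AMR}. Under the same inequality (a), they attach to almost every sample of
$N$ subspaces an equivariant scatter matrix. That matrix has full rank and is
defined up to a factor, so it is not a rank-preserving mean. Our tools come from
the theory of subspace configurations: castling, or reflection functors
\cite{BGP,SK}, a theorem of Kac \cite{Kac}, and the no-name lemma \cite{Domokos}.
The descent of Section \ref{sec:castling} is also the one used for tight fusion
frames in \cite{CFMWZ}, and configurations on which the whole symmetric group acts
are studied in \cite{CS,FIJM}. To our knowledge, the existence of invariant means
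of more than two matrices has not been examined before.

Section 2 derives from the axioms two constraints on the range of a mean. Section
3 describes the symmetries of $N$ generic subspaces. The means are constructed in
Section 4, and the classification is proved in Section 5. Section 6 draws the
consequences for filtering.

\subsection{Notation}
\begin{itemize}
\item $\Delta=Np(n-p)-n^2$ and $d=\gcd(p,n)$.
\item $\Gr(p,n)$ is the Grassmannian, $X=\Gr(p,n)^N$, and $\SN$ is the symmetric
group. A property is \emph{generic} if it holds on a non-empty Zariski open set.
\item A \emph{system} $\cU=(V;U_1,\dots,U_N)$ is a vector space with $N$
subspaces. It has \emph{type} $(p,n)$ if $\dim V=n$ and all $\dim U_i=p$. Points
of $X$ are viewed as systems.
\item An \emph{endomorphism} of $\cU$ is a linear map $e:V\to V$ with
$eU_i\subset U_i$ for all $i$. A \emph{symmetry} is a pair
$(g,\sigma)\in\Gl(V)\times\SN$ with $gU_i=U_{\sigma(i)}$ for all $i$.
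\item A \emph{symmetric system} is a system with a representation $\rho$ of $\SN$
on $V$ such that every $(\rho(\sigma),\sigma)$ is a symmetry.
\end{itemize}

\section{An analytic viewpoint: consequences of the axioms}

\subsection{Matrices with a common range}

We write $\Lambda$ for the Ando--Li--Mathias mean of any number of positive definite
matrices. It is continuous and satisfies (P2)--(P6), and its determinant is the
geometric mean of the determinants \cite{ALM}. The Karcher mean would serve
equally well \cite{BH,LL}. By congruence invariance, $\Lambda$ also applies to
semi-definite matrices with a common range: one computes it in any basis of that
range.

\subsection{The range of an invariant mean}

If $c^{-1}A_i\le B_i\le cA_i$ for all $i$, then (P2) and (P4) give
\begin{equation}\label{eq:sandwich}
c^{-1}M(A)\le M(B)\le cM(A).
\end{equation}
Comparable matrices of equal rank have the same range. Hence \eqref{eq:sandwich}
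implies (P5), which we shall not need to check again.

\begin{prop}\label{prop:range}
Let $M$ satisfy (P2)--(P6) on $\Omega$, and let $\cU\in\Omega$. The range $W$ of
$M(A)$ is the same for all tuples $A$ with ranges $\cU$. It is stable under all
symmetries and all endomorphisms of $\cU$. If (P8) holds too, every endomorphism
$e$ satisfies
\begin{equation}\label{eq:trace}
\Tr(e|_W)=\frac1N\sum_{i=1}^N\Tr(e|_{U_i}).
\end{equation}
\end{prop}

\begin{proof}
Two tuples with the same ranges satisfy \eqref{eq:sandwich} for some $c$, which
proves the first claim. If $(g,\sigma)$ is a symmetry, the matrices $gA_ig^T$ have
ranges $\cU$ after reordering, so $gW=W$ by (P3) and (P6). This applies to
$g=I+te$ for small $t$, whence $eW\subset W$. For this $g$, property (P8) gives
$\det(g|_W)^2=\prod_i\det(g|_{U_i})^{2/N}$. Differentiating at $t=0$ yields
\eqref{eq:trace}.
\end{proof}

For example, if $U\ne U'$, the system $(\RR^n;U,U',\dots,U')$ has as an endomorphism
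a projector of rank one that has its image in $U$ and kills $U'$. Its trace on $W$
would be $1/N$, which is not an integer. So $\Omega$ is never the whole of $X$.

\section{A geometric viewpoint: symmetries of $N$ subspaces}

The arguments of Sections \ref{sec:castling} and \ref{sec:below} are valid over
both $\RR$ and $\CC$.

\subsection{Castling}\label{sec:castling}

We recall two classical operations \cite{BGP,SK}. The first is the duality
$\mathsf D\cU=(V^*;U_1^\perp,\dots,U_N^\perp)$. The second is defined when any $N-1$
of the $U_i$ span $V$, which is generically true if $n\le(N-1)p$. In that case the
space of relations
\[
R=\ker(U_1\oplus\dots\oplus U_N\to V)
\]
projects onto each $U_i$. Hence $U_i^*$ embeds in $R^*$, and we put
$\mathsf G\cU=(R^*;U_1^*,\dots,U_N^*)$. The effect on types is
\[
\mathsf D:(p,n)\mapsto(n-p,n),\qquad \mathsf G:(p,n)\mapsto(p,Np-n),
\]
and both maps preserve $\Delta$ and $d$.

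A relation with $N-1$ zero components is zero, so $\mathsf G$ applies again to
$\mathsf G\cU$. Dualizing $0\to R\to\bigoplus U_i\to V\to0$ shows that $\mathsf G$,
like $\mathsf D$, is an involution up to natural isomorphism. Both operations are
contravariant functors that commute with relabelling and with direct sums; note that
the domain of $\mathsf G$ is closed under taking summands. They therefore induce
isomorphisms of symmetry groups and send symmetric systems to symmetric systems.
They also send generic systems to generic systems. For $\mathsf G$, this is seen by
choosing bases of the $U_i$: a generic system is then given by a generic subspace
$R$ of $\RR^{Np}$, and $\mathsf G$ replaces $R$ by $R^\perp$.

Starting from $(p,n)$, apply $\mathsf D$ if $p>n/2$, and otherwise apply $\mathsf G$
if $Np/2<n\le(N-1)p$. Each step lowers $p+n$. This \emph{descent} thus stops at a
type $(\bar p,\bar n)$ with $0\le\bar p\le\bar n/2$, and there are two cases.
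\begin{itemize}
\item $\bar n\le N\bar p/2$. Then $\Delta\ge2\bar n\cdot\bar n/2-\bar n^2=0$.
Equality forces $N=4$, and then $n=2p$ because $\Delta=-(n-2p)^2$ when $N=4$.
\item $\bar n>(N-1)\bar p$. Then
$-\Delta=\bar p^2+(\bar n-\bar p)(\bar n-(N-1)\bar p)>\bar p^2$. So $\Delta<0$, and
$\Delta=-d^2$ holds exactly when $\bar p=0$.
\end{itemize}

\subsection{Generic systems above the threshold}

We use the following theorem of Kac \cite{Kac}, see also \cite{KR}: if a dimension
vector of a quiver lies in the fundamental region and has negative Tits form, a
generic complex representation of that dimension has only scalar endomorphisms.
For the star with $N$ arms and the vector $(n;p,\dots,p)$, the fundamental region
is given by $2p\le n\le Np/2$, and the Tits form equals $-\Delta$. Permutations
require an additional argument.

\begin{prop}\label{prop:free}
If $\Delta>0$, the only symmetries of a generic complex system of type $(p,n)$ are
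the pairs $(\lambda I,\mathrm{id})$.
\end{prop}

\begin{proof}
We work over $\CC$. By the descent and Kac's theorem, the open set $X_0\subset X$ of
systems with only scalar endomorphisms is not empty. Let $X_\sigma\subset X_0$ be
the constructible set of systems that have a symmetry $(g,\sigma)$. A dense
constructible set contains a dense open set, so the $\sigma$ for which $X_\sigma$
is Zariski dense form a normal subgroup of $\SN$. We must show that it is trivial.
Since $\Delta>0$ forces $N\ge5$, it would otherwise contain the alternating group,
and hence a permutation $\sigma$ without fixed points.

Let $r$ be the order of this $\sigma$. For a symmetry $(g,\sigma)$ of a point of
$X_0$, the matrix $g^r$ is scalar, and we may rescale $g$ so that $g^r=I$. Such
matrices form finitely many conjugacy classes. Hence there are one such $g$, and an
irreducible component $Y$ of the fixed set of $\gamma=(g,\sigma)$ in $X_0$, for which
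the map $\PGl(n)\times Y\to X$ is dominant. By generic smoothness, some smooth
point $y$ of $Y$ satisfies $T_yX=O+T_yY$, where $O$ is the tangent space to the
orbit of $y$.

We compute the trace of $\gamma$ on $T_yX$ in two ways. The space $O$ is isomorphic
to the Lie algebra of $\PGl(n)$, and $\gamma$ acts on it by conjugation, with trace
$|\Tr g|^2-1$. It acts trivially on $T_yY$, hence on $T_yX/O$, which has dimension
$\Delta+1$. The trace is therefore $|\Tr g|^2+\Delta>0$. But $\gamma$ permutes the
$N$ summands of $T_yX=\bigoplus_iT_{U_i}\Gr(p,n)$ and fixes none of them, so its
trace is zero. This is a contradiction.
\end{proof}

\subsection{Generic systems below the threshold}\label{sec:below}

Define polynomials in $x$ by
\begin{equation}\label{eq:rec}
p_0=0,\quad n_0=1,\qquad p_{k+1}=n_k-p_k,\quad n_{k+1}=xp_{k+1}-n_k.
\end{equation}
The next ones are
\[
\begin{array}{c|l|l}
k&p_k&n_k\\ \hline
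1&1&x-1\\
2&x-2&x^2-3x+1\\
3&(x-1)(x-3)&x^3-5x^2+6x-1\\
4&x^3-6x^2+10x-4&x^4-7x^3+15x^2-10x+1.
\end{array}
\]
One has $n_{k+1}=(x-2)n_k-n_{k-1}$, so $n_k(N)$ is strictly increasing in $k$ when
$N\ge4$.

\begin{prop}\label{prop:normal}
Let $\Delta<0$. A generic system of type $(p,n)$ is isomorphic to
$\cE^{a}\oplus\cF^{b}$, for fixed symmetric systems $\cE,\cF$ and integers
$a,b\ge0$ with the following properties.
\begin{enumerate}
\item If $\Delta\ne-d^2$, then $b\ge1$. The system $\cF$ is the direct sum of $N$
systems permuted transitively by $\SN$, and its type $(p_\cF,n_\cF)$ is congruent
to $(\pm1,0)$ modulo $N$.
\item If $\Delta=-d^2$, then $b=0$ and $a=d$. For some $k\ge1$, the type of $\cE$ is
$(p_k(N),n_k(N))$ or $(p_{k+1}(N),n_k(N))$, and its representation $\rho_k$
satisfies $\Tr\rho_k(\sigma)=n_k(x)$, where $x$ is the number of fixed points of
$\sigma$. The symmetries of $\cE^d=\cE\otimes\RR^d$ are the pairs
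$(\rho_k(\sigma)\otimes h,\sigma)$ with $h\in\Gl(d)$. This case does not occur for
$N=2$, and for $N=3$ it occurs only with $k=1$.
\end{enumerate}
\end{prop}

\begin{proof}
Consider first the final type of the descent. Let
$\cF=(\RR^N;\RR e_1,\dots,\RR e_N)$. If $\bar n\ge N\bar p$, generic subspaces are
independent, and we take $\cE=(\RR;0,\dots,0)$, $a=\bar n-N\bar p$ and $b=\bar p$.
Otherwise $R$ has dimension $a=N\bar p-\bar n<\bar p$, and generically it projects
injectively into each $U_i$. Choosing complements of these projections gives the
decomposition, with $b=\bar p-a$ and with $\cE$ the quotient of $\cF$ by
$e_1+\dots+e_N$. In both cases $b=0$ if and only if $\bar p=0$.

Now run the descent backwards on each summand, discarding a summand of multiplicity
zero. The decomposition of $\cF$ is preserved, and so is the congruence satisfied
by its type. This proves the first statement.

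If $\bar p=0$, we start from $(\RR;0,\dots,0)\otimes\RR^d$, whose symmetry group is
$\Gl(d)\times\SN$. The stated form of the symmetries is preserved at each step. The
backward steps increase $p+n$, so they alternate, beginning with $\mathsf D$. The
types of $\cE$ are thus $(p_0,n_0),(p_1,n_0),(p_1,n_1),(p_2,n_1),\dots$, evaluated
at $N$. For $N=2$ the increase stops at $(1,1)$, and for $N=3$ at $(1,2)$.

We claim that at the type $(p_j,n_k)$, a permutation $\sigma$ with $x$ fixed points
has trace $n_k(x)$ on $V$, and trace $p_j(x)$ on each $U_i$ with $\sigma(i)=i$. This
holds at the start. The step $\mathsf D$ replaces $U_i$ by $(V/U_i)^*$, on which the
trace is $n_k(x)-p_k(x)$. The step $\mathsf G$ replaces $V$ by $R^*$, on which it is
$xp_{k+1}(x)-n_k(x)$. The claim follows from \eqref{eq:rec}.
\end{proof}

\section{A congruence-invariant mean of $N$ matrices of $\Sy$}

The mean of \cite{BCS} rotates the data into one subspace and averages them there.
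We keep this plan, and replace the rotations by a linear map that the ranges
themselves determine. Call \emph{compression} on $\Omega$ a map
$\cU\mapsto T(\cU)\in\RR^{n\times n}$ such that $T(\cU)$ has rank $p$, is injective
on every $U_i$, does not depend on the order of the $U_i$, and satisfies
$T(g\cU)=gT(\cU)g^{-1}$.

\begin{lem}\label{lem:compression}
If $T$ is a compression on $\Omega$, then
\begin{equation}\label{eq:mean}
M(A)=\Lambda(TA_1T^T,\dots,TA_NT^T),
\end{equation}
with $T$ evaluated at the ranges of $A$, is an invariant mean on $\Omega$.
\end{lem}

\begin{proof}
All the $TA_iT^T$ have the range of $T$, so $M(A)$ is defined and has rank $p$.
Properties (P2)--(P4) and (P6) follow from those of $\Lambda$. The ratio
$\pdet(TA_iT^T)/\pdet A_i$ is the squared Jacobian of $T$ on $U_i$, which gives
(P8).
\end{proof}

\subsection{Mean of four matrices of $\mathrm S^+(2,5)$}

Here a compression can be written down. Four generic planes of $\RR^5$ have a space
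of relations $R$ of dimension $3$. The relations whose $j$-th component vanishes
form a line in $R$. These four lines are the system $\mathsf{DG}\cU$, so they are in
general position. They therefore have generators $r_1,\dots,r_4$ with
$\sum r_j=0$, unique up to a common factor. Let $u_{ij}\in U_i$ be the $i$-th
component of $r_j$.

The array $(u_{ij})$ has zero diagonal, its $i$-th row spans $U_i$, and its rows and
columns sum to zero. This gives seven independent relations between twelve vectors
that span $\RR^5$, hence all their relations. The relations are stable under
transposition, so
\[
Tu_{ij}=w_{ij}:=\tfrac12(u_{ij}+u_{ji})
\]
defines a projector. Its rank is $6-4=2$, since the symmetric relations form a space
of dimension $4$. The equations $\sum_jw_{ij}=0$ give $w_{12}=w_{34}$,
$w_{13}=w_{24}$ and $w_{14}=w_{23}$. Thus $T$ maps each $U_i$ onto its whole range,
and it is a compression. In projective terms, the range of the mean is the classical
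fifth line associated with four lines of $\mathbb P^4$ \cite{Dolgachev}.

\subsection{Mean of $N$ matrices when $Np(n-p)>n^2$}\label{sec:above}

By Proposition \ref{prop:free}, the group $G=\PGl(n)\times\SN$ acts on $X$ with
generically trivial stabilizers. For such an action, the no-name lemma
\cite{Domokos} states that every finite-dimensional algebraic representation $Z$ of
$G$ admits $\dim Z$ equivariant rational maps $X\dashrightarrow Z$ whose values are
generically independent. Taking real and imaginary parts, we may choose them real.
They then form a basis of $Z\otimes\KK$, where $\KK=\RR(X)$ is the field of rational
functions. Let $G_1\subset G$ be the subgroup that fixes the index $1$. The
construction has three steps.
\begin{enumerate}
\item \emph{Scores.} With $Z=\RR^N$ the permutation representation, we obtain an
equivariant map $(f_1,\dots,f_N)$ with $f_1\ne f_2$. By equivariance, the rational
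functions $f_i$ are pairwise distinct.
\item \emph{Maps onto the ranges.} With $Z=\RR^{n\times n}$, on which $G$ acts by
conjugation, we obtain a basis of $\KK^{n\times n}$ fixed by $G$. The matrices with
image in $U_1$ form a $\KK$-subspace $J$ that is stable under $G_1$. Its reduced
echelon basis, relative to the fixed basis, is unique and hence fixed by $G_1$.
Injectivity on all the $U_i$ is a non-empty Zariski open condition on $J$, so some
real combination $T_1$ of the echelon basis satisfies it. Let $T_j$ be obtained from
$T_1$ by exchanging the arguments $U_1$ and $U_j$.
\item \emph{Selection.} Let $\Omega$ be the set of real systems at which all $f_j$
and $T_j$ are defined, the $f_j$ take distinct values, and each $T_j$ is injective on
each $U_i$. On $\Omega$, put $T=T_j$, where $j$ is the index of the largest score
$f_j$.
\end{enumerate}

\begin{prop}\label{prop:above}
If $\Delta>0$, formula \eqref{eq:mean} with this $T$ defines a continuous invariant
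mean on an open set of full measure.
\end{prop}

\begin{proof}
Let $U'_{\sigma(i)}=gU_i$. By construction $f_{\sigma(j)}(\cU')=f_j(\cU)$ and
$T_{\sigma(j)}(\cU')=gT_j(\cU)g^{-1}$. So $\Omega$ is stable and $T$ is a
compression. The set $\Omega$ is non-empty and Zariski open, and the selected index
is locally constant on it. Lemma \ref{lem:compression} concludes the proof.
\end{proof}

This mean depends on the choice of $f$ and $T_1$, and we do not claim that one choice
is canonical. Its range is the range of one of the data, as for a medoid.

\subsection{Mean of $N$ matrices when $Np(n-p)=n^2-d^2$}

\begin{prop}\label{prop:pell}
Let $\Delta=-d^2$, and let $\cE$ and $\rho_k$ be as in Proposition
\ref{prop:normal}. The orbit of $\cE\otimes\RR^d$ is open and has full measure. It
carries an invariant mean if and only if $\rho_k$ has a subrepresentation of
dimension $q=p/d$, and the mean can then be chosen continuous.
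\end{prop}

\begin{proof}
The orbit contains a non-empty Zariski open set, which gives the first claim. By
Proposition \ref{prop:range}, the range of a mean at $\cE\otimes\RR^d$ is stable
under all $\rho_k(\sigma)\otimes h$. It is thus of the form $W_0\otimes\RR^d$, with
$W_0$ a subrepresentation of dimension $q$.

Conversely, let $W_0$ be given. We may assume that $\rho_k$ is orthogonal. Let $\Pi$
be the orthogonal projector onto $W_0$, let the columns of $Y$ be an orthonormal
basis of the first subspace of $\cE$, and put $Y_\sigma=\rho_k(\sigma)Y\otimes I_d$.
For a tuple $A$ with ranges $\cE\otimes\RR^d$, the matrix
$B_\sigma=Y_\sigma^TA_{\sigma(1)}Y_\sigma$ is positive definite, with determinant
$\pdet A_{\sigma(1)}$.

View a positive definite matrix $B$ of size $qd$ as an array of $d\times d$ blocks.
Let $S_j(B)$ be the Schur complement of its leading $(j-1)d\times(j-1)d$ submatrix in
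its leading $jd\times jd$ submatrix. The maps $S_1,\dots,S_q$ are monotone and
homogeneous. They satisfy $\prod_j\det S_j(B)=\det B$ and
$S_j((I\otimes h)B(I\otimes h)^T)=hS_j(B)h^T$. Define
\[
M(A)=\Pi\otimes\Lambda\big(S_j(B_\sigma):\ \sigma\in\SN,\ 1\le j\le q\big).
\]
This matrix has rank $qd=p$ and is monotone in $A$. Each $A_i$ provides a fraction
$1/N$ of the $qN!$ arguments of $\Lambda$, which gives (P2). Moreover
$\pdet M(A)=\prod_\sigma(\det B_\sigma)^{1/N!}=\prod_i(\pdet A_i)^{1/N}$.

Let $g=\rho_k(\tau)\otimes h$ and $A'_{\tau(i)}=gA_ig^T$. Since
$Y_{\tau\sigma}^Tg=(I\otimes h)Y_\sigma^T$, we have
$B'_{\tau\sigma}=(I\otimes h)B_\sigma(I\otimes h)^T$. As $\Pi$ commutes with
$\rho_k(\tau)$, it follows that $M(A')=gM(A)g^T$. Thus $M$ is compatible with all the
symmetries of $\cE\otimes\RR^d$. It therefore extends by (P6) to the whole orbit
without ambiguity, and the extension satisfies (P3). Properties (P2), (P4) and (P8)
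are preserved by congruence. The extension is continuous because the orbit map has
continuous local sections.
\end{proof}

This construction retains only part of the shape of the data. For $d=1$ it uses only
their ranges and their volumes.

\section{Existence and properties of invariant means}

\subsection{The classification}

\begin{prop}\label{prop:main}
Let $N\ge2$ and $1\le p<n$. If condition (a) or condition (b) of the introduction
holds, there is a continuous invariant mean on an open set $\Omega$ of full measure.
In every other case, the set $\Omega$ of any invariant mean lies in a proper algebraic
subset of $X$.
\end{prop}

The proof uses the following lemma, which is established in the next subsection.

\begin{lem}\label{lem:sub}
Let $N\ge4$ and $k\ge1$. The representation $\rho_k$ has a subrepresentation of
dimension $p_k(N)$ if and only if $k\ge4$, or $k=3$ and $N\in\{4,5,6,8,9\}$, or $k=2$
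and $N=4$.
\end{lem}

\begin{proof}[Proof of Proposition \ref{prop:main}]
The case $\Delta>0$ is Proposition \ref{prop:above}. Three cases remain.

\emph{Case $\Delta=0$.} Here $N=4$ and $n=2p$. A generic system is isomorphic to the
one formed in $\RR^p\oplus\RR^p$ by the two summands and the graphs of $I$ and of a
matrix $L$, whose complex eigenvalues are simple and different from $0$ and $1$.
Suppose that a mean is defined there, with range $W$. For a real polynomial $\phi$,
the endomorphism $\phi(L)\oplus\phi(L)$ preserves $W$, and by \eqref{eq:trace} its
trace on $W$ is $\Tr\phi(L)$. By linearity the same holds for complex $\phi$ and the
complexification $W_\CC$. Taking a spectral projector, we see that $W_\CC$ meets each
eigenspace of $L\oplus L$ in a line. Now
\[
g_1=\begin{pmatrix}0&I\\L&0\end{pmatrix},\qquad
g_2=\begin{pmatrix}-L&I\\-L&L\end{pmatrix}
\]
are symmetries, for the permutations $(12)(34)$ and $(13)(24)$. They commute with
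$L\oplus L$, so both preserve that line. This is impossible, since they are invertible
and $g_1g_2=-g_2g_1$.

\emph{Case $\Delta<0$, $\Delta\ne-d^2$.} Suppose that a mean is defined at
$\cE^a\oplus\cF^b$. Its range is stable under the algebra
$\RR^{a\times a}\times\RR^{b\times b}$ of endomorphisms, so
\begin{equation}\label{eq:split}
W=W_\cE^{\,a}\oplus W_\cF^{\,b}.
\end{equation}
The space $W_\cF$ is stable under $\SN$ and under the projectors onto the $N$ summands
of $\cF$. Hence $N$ divides $\dim W_\cF$. But \eqref{eq:trace}, applied to the
projector onto one copy of $\cF$, gives $\dim W_\cF=p_\cF\equiv\pm1\pmod N$. This is a
contradiction.

\emph{Case $\Delta=-d^2$.} We apply Proposition \ref{prop:pell}. The number $p/d$ is
$p_k(N)$ or $p_{k+1}(N)=n_k(N)-p_k(N)$. Subrepresentations have complements, so both
values lead to the same condition. For $N=3$ it fails, because $\rho_1$ is irreducible.
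For $N\ge4$ it is decided by Lemma \ref{lem:sub}. Since $n/d=n_k(N)$ increases with
$k$, the outcome is the inequality $n/d\ge m_N$.
\end{proof}

\subsection{Subrepresentations of $\rho_k$}

\begin{proof}[Proof of Lemma \ref{lem:sub}]
The irreducible representations of $\SN$ are defined over $\RR$, so we may argue with
characters. The character of $\rho_k$ is $n_k(x)$, where $x$ counts fixed points. The
character $n_1=x-1$ is irreducible of degree $N-1>1$, which excludes $k=1$.

\emph{The group $\mathfrak S_4$.} Here $p_k(4)=k$, $n_k(4)=2k+1$ and $n_k(0)=(-1)^k$.
The vectors fixed by the Klein four-group form a subrepresentation $V_0$ of dimension
$(2k+1+3(-1)^k)/4$, whose irreducible constituents have degree $1$ or $2$. Its
complement has dimension at least $k$, and all its constituents have degree $3$. For
$k=2,3,5$, take respectively $V_0$, one constituent of degree $3$, and the sum of $V_0$
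and one such constituent. For $k=4$ and $k\ge6$ we have $\dim V_0\ge3$. Then $V_0$ has
subrepresentations of dimensions $0$, $2$, and either $1$ or $4$. Choose the one whose
dimension is congruent to $k$ modulo $3$, and add constituents of degree $3$.

From now on $N\ge5$. Let $\pi_j=x(x-1)\cdots(x-j+1)$ be the permutation character on
$j$-tuples of distinct indices. Write $[\mu]$ for the irreducible character of the
partition $(N-|\mu|,\mu)$, and $f^\mu$ for the number of standard tableaux of shape
$\mu$. By Young's rule \cite{Sagan}, $[\mu]$ has multiplicity
$\binom{j}{|\mu|}f^\mu$ in $\pi_j$ whenever $\mu_1\le N-j$. The hook formula gives the
degrees
\[
\begin{array}{lll}
[1]:\ N-1,&[2]:\ \frac{N(N-3)}2,&[11]:\ \frac{(N-1)(N-2)}2,\\[4pt]
{}[3]:\ \frac{N(N-1)(N-5)}6,&[21]:\ \frac{N(N-2)(N-4)}3,&
[111]:\ \frac{(N-1)(N-2)(N-3)}6.
\end{array}
\]

\emph{The case $k=2$.} We have $n_2=\pi_2-2\pi_1+1=[2]+[11]$. Both degrees exceed
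$N-2$, so there is no solution.

\emph{The case $k=3$.} We have
\[
n_3=\pi_3-2\pi_2+2\pi_1-1=[1]+[2]+[11]+[3]+[111]+2[21],
\]
where $[3]$ is absent for $N=5$. For $N\ge10$, the degrees of $[3]$, $[111]$, $[21]$
and $[2]+[11]$ exceed $p_3(N)=(N-1)(N-3)$. Every remaining sum has degree at most that
of $[1]+[11]$, which is $N(N-1)/2<p_3(N)$. So there is no solution. The other values
of $N$ are settled by the table
\[
\begin{array}{c|cccccc|c|c}
N&[1]&[2]&[11]&[3]&[111]&[21]&p_3(N)&\text{solution}\\ \hline
5&4&5&6&-&4&5&8&4+4\\
6&5&9&10&5&10&16&15&5+10\\
7&6&14&15&14&20&35&24&\text{none}\\
8&7&20&21&28&35&64&35&35\\
9&8&27&28&48&56&105&48&48
\end{array}
\]

\emph{The case $k=4$.} We have $n_4=\pi_4-\pi_3+\pi_2-\pi_1+1$. If $\mu_1\le N-4$, the
multiplicity of $[\mu]$ is thus $1,2,4,3f^\mu$ for $|\mu|=0,1,2,3$. A subcharacter of
degree $p_4(N)$ is given by
\[
\begin{array}{ll}
1+2[1]+2[11]&\text{for }N=5\text{ (degree $21$)},\\
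2[1]+[21]+3[111]&\text{for }N=6\text{ (degree $56$)},\\
2[1]+2[3]+[21]+2[111]&\text{for }N\ge7.
\end{array}
\]

\emph{The case $k\ge5$.} If $\rho_{k-1}$ has a subrepresentation of dimension
$p_{k-1}(N)$, a complement has dimension $p_k(N)$. By induction it therefore suffices
to show that $\rho_{k-1}$ embeds in $\rho_k$, that is, that $\delta_k=n_k-n_{k-1}$ is a
character.

Write $\delta_k=\sum_jc_{k,j}\pi_j$ as an identity of polynomials, with integer
coefficients. For $j\le4$ the difference $\pi_5-\pi_j$ is a character, since $5$-tuples
map onto $j$-tuples. It is thus enough to prove that
\begin{equation}\label{eq:coeff}
c_{k,j}\ge0\ \text{ for }j\ge5,\qquad c_{k,5}\ge\sum_{j\le4}\max(0,-c_{k,j}).
\end{equation}
The recurrence $\delta_{k+1}=(x-2)\delta_k-\delta_{k-1}$ reads
\begin{equation}\label{eq:c}
c_{k+1,j}=c_{k,j-1}+(j-2)c_{k,j}-c_{k-1,j}.
\end{equation}
It gives
\begin{align*}
\delta_5&=\pi_5+\pi_1-2,\\
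\delta_6&=\pi_6+3\pi_5-\pi_4+2\pi_3-2\pi_2+2,\\
\delta_7&=\pi_7+7\pi_6+7\pi_5+\pi_1-2,
\end{align*}
which satisfy \eqref{eq:coeff}. It also gives $\delta_k(2+2\cos\theta)=2\cos k\theta$,
so $|\delta_k|\le2$ on $[0,4]$. Now $j!\,c_{k,j}$ is the $j$-th finite difference of
$\delta_k$ at $0$. Hence $|c_{k,j}|\le2^{j+1}/j!$ for $j\le4$, and these five integers
are bounded by $2,4,4,2,1$. The sum in \eqref{eq:coeff} is therefore at most $13$.

Suppose that $c_{k,j}\ge c_{k-1,j}\ge0$ for all $j\ge5$ and that $c_{k,5}\ge7$, as is
the case for $k=7$. Then \eqref{eq:c} gives $c_{k+1,j}\ge c_{k,j}$ for $j\ge6$, and
$c_{k+1,5}\ge2c_{k,5}-1\ge13$. By induction, \eqref{eq:coeff} holds for all $k\ge8$.
\end{proof}

\subsection{The role of the determinant identity}

Without (P8) there are further exceptions. Three generic planes of $\RR^5$ satisfy one
relation $u_1+u_2+u_3=0$, unique up to a factor. With
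$t_i=\max\{t:\ tu_iu_i^T\le A_i\}$, the formula
$(t_1t_2t_3)^{1/3}\sum_iu_iu_i^T$ satisfies (P2)--(P6) on $\mathrm S^+(2,5)$, although it
sees each $A_i$ along one line only. Such examples do not move the threshold.

\begin{prop}\label{prop:without}
Fix $N$ and $\varepsilon>0$. Consider the pairs with $Np(n-p)\le(1-\varepsilon)n^2$ for
which some map satisfies (P2)--(P6) on a set of positive measure. Their ratios $p/n$
take only finitely many values.
\end{prop}

\begin{proof}
When the descent applies $\mathsf G$ to a type $(p',n')$, we have $p'\le n'/2$, so
$\varepsilon n^2\le-\Delta\le n'(2n'-Np')/2$. The step thus lowers the dimension by
$2n'-Np'\ge2\varepsilon n$. Two steps $\mathsf D$ never follow each other, so the
length of the descent is bounded in terms of $\varepsilon$. Hence only finitely many
$\cE$ and $\cF$ occur in Proposition \ref{prop:normal}, and we may fix them.

If $ab=0$, the ratio $p/n$ is determined. Otherwise we use \eqref{eq:split} and the
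divisibility of $\dim W_\cF$ by $N$, which were proved without (P8). The equality
$\dim W=p$ reads $a(\dim W_\cE-p_\cE)=b(p_\cF-\dim W_\cF)$, and the last factor is not
zero. This leaves finitely many values of $b/a$, hence of $p/n$.
\end{proof}

\subsection{Means whose range is a rational function}

The construction of Section \ref{sec:above} compares scores. An arithmetic condition
decides whether this can be avoided. The method, which attaches a central simple
algebra to a projective action, is standard (see e.g.\ \cite{DR}).

\begin{prop}\label{prop:rational}
Assume (a) or (b). There is an invariant mean, defined almost everywhere, whose range
is a rational function of the ranges of the data if and only if $N$ and $n/d$ are
coprime.
\end{prop}

\begin{proof}
In case (b) we have $(n/d)^2\equiv1\pmod N$. The range in Proposition \ref{prop:pell}
is $g(\cE\otimes\RR^d)\mapsto g(W_0\otimes\RR^d)$, which is a morphism on the open
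complex orbit. So both conditions hold, and we may assume (a).

Suppose that $N$ and $n/d$ are coprime. With the notation of Section \ref{sec:above},
let $\mathcal A$ and $\mathcal A_1$ be the subalgebras of $\KK^{n\times n}$ fixed by $G$
and by $G_1$. They are spanned by the fixed basis over $\KK^G$ and over $\KK^{G_1}$, so
they are central simple of degree $n$. The second is obtained from the first by a field
extension of degree $N$, since the scores show that $\SN$ acts faithfully on
$\KK^{\PGl(n)}$. We use two facts from \cite{GS}. Such an algebra has a right ideal of
dimension $np$ if and only if its index divides $p$. Its index divides $N$ times its
index over an extension of degree $N$.

The right ideal $J\cap\mathcal A_1$ has dimension $np$. Hence the index of $\mathcal A$
divides $\gcd(n,Np)=d$, and $\mathcal A$ has a right ideal of dimension $np$. Its
$\KK$-span consists of the matrices with image in some $p$-dimensional subspace of
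$\KK^n$. As before, a generic element of this ideal is a rational compression.

Conversely, let a prime $\ell$ divide $N$ and $n/d$. Let $s$ be the largest power of
$\ell$ that divides $p$. Then $r=\ell s$ divides $n$ but not $p$. Let $\omega$ be a
primitive $r$-th root of unity. Let $C:e_j\mapsto\omega^je_j$ and
$S:e_j\mapsto e_{j+1}$ act on each factor of $\CC^n=(\CC^r)^{n/r}$. Since
$CS=\omega SC$, they generate a group $H\cong(\mathbb Z/r)^2$ in $\PGl(n,\CC)$. Taking
determinants shows that $r$ divides the dimension of every stable subspace. So $H$ has
no fixed point in the complex Grassmannian $\Gr(p,n)$.

On the other hand, $C$ and $S^\ell$ preserve the $s$-dimensional spaces
$\mathrm{span}(e_j:j\equiv c\bmod\ell)$ in each factor. Let $U$ be a sum of $p/s$ of
them, and put $U_i=S^iU$. Lift $H$ to $G$ by letting $C$ fix the indices, and letting
$S$ rotate each block of $\ell$ consecutive indices. Then $H$ fixes $(U_1,\dots,U_N)$.
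A rational range would give an $H$-equivariant rational map from $X$ to $\Gr(p,n)$ over
$\CC$. This contradicts the theorem of Koll\'ar and Szab\'o \cite[Appendix]{RY}: if a
finite abelian group fixes a smooth point of the source of an equivariant rational map
to a projective variety, it fixes a point of the target.
\end{proof}

\section{Consequences for filtering}\label{sec:filter}

\subsection{Small dimensions}

For $p=1$ or $p=n-1$, Proposition \ref{prop:main} gives an invariant mean exactly when
$N\ge\max(5,n+2)$. The spaces $\mathrm S^+(1,3)$ and $\mathrm S^+(2,3)$, used in
\cite{BCS} for diffusion tensors, thus require five matrices. The range can then be
rational exactly when $3$ does not divide $N$.

For five matrices $A_i=v_iv_i^T$ of $\mathrm S^+(1,2)$ there is a closed formula. The
binary quintic $v_1v_2v_3v_4v_5$ has an invariant $I_4$ of degree $4$ and a linear
covariant $w\in\RR^2$ of degree $5$, both generically non-zero \cite{GY}. Under
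$g\in\Gl(2)$ they become $(\det g)^{10}I_4$ and $(\det g)^{12}gw$. Hence
\[
M(A)=|I_4|^{-12/5}\,ww^T
\]
is symmetric and congruence invariant. It has degree $10-48/5=2/5$ in each $v_i$, which
gives (P2). In rank one, (P2) implies (P4) and (P8).

\subsection{Self-duality and small noise}

A filter should return a matrix close to $B$ when all its inputs are close to $B$. No
invariant mean does so uniformly, however many matrices it averages.

\begin{prop}\label{prop:nogo}
Let $M$ be an invariant mean on a set $\Omega$ that contains a system whose subspaces
are not all equal. Then $M$ does not satisfy the self-duality (P7'),
$M(A_1^\dag,\dots,A_N^\dag)=M(A)^\dag$, where $\dag$ is the pseudo-inverse. Moreover,
for every $B\in\Sy$, the mean $M$ is unbounded in every neighbourhood of
$(B,\dots,B)$.
\end{prop}

\begin{proof}
Let $A_i=Y_iY_i^T$ have these ranges, and write $M(A)=Y_0Y_0^T$, all factors being
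$n\times p$. Some $U_j$ differs from the range $W$ of $M(A)$. Choose an $n\times p$
matrix $Z_0$ such that $Z_0^T$ is injective on $W$ and kills a vector of
$U_j\setminus W$. Then $\det Z_0^TY_0\ne0$ and $\det Z_0^TY_j=0$.

Pseudo-inversion preserves ranges and inverts $\pdet$. If $M$ were self-dual, the ratio
in (P8) would equal its own inverse, and hence $1$. Applied to the matrices $gA_ig^T$,
this gives
\[
\det(Y_0^Tg^TgY_0)^N=\prod_i\det(Y_i^Tg^TgY_i)\qquad\text{for all }g\in\Gl(n).
\]
As $g^Tg\to Z_0Z_0^T$, the right side tends to zero and the left side does not.

Next, let $Z$ be close to $Z_0$, with all $Z^TY_i$ invertible. Put
$Y_i'=Y_i(Z^TY_i)^{-1}$ and $A_i'=Y_i'Y_i'^T$. By Proposition \ref{prop:range} and (P8),
we have $M(A')=Y_0QY_0^T$ with $\det Q=\prod_i|\det Z^TY_i|^{-2/N}$. Write $B=YY^T$ with
$Y$ of size $n\times p$, and let invertible matrices $g$ tend to $YZ^T$. Then
$gA_i'g^T\to B$ for all $i$, while the mean of these matrices tends to
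$Y(Z^TY_0QY_0^TZ)Y^T$. The determinant of the middle factor tends to infinity as
$Z\to Z_0$.
\end{proof}

Thus, once $N>n^2/(p(n-p))$, congruence invariance is compatible with the preservation of
rank and with (P2)--(P5) and (P8). What cannot be added, for any $N$, is self-duality or
stability under small noise. Where either is needed, as in filtering, the invariance
group has to be reduced, as it is in \cite{BCS}.

\end{document}
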